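\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\dn}{down}
\DeclareMathOperator{\rnd}{rnd}

\title{The complexity of cyber defense in the layered-security model\\
and a tight trade-off between time and security under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the defender's problem in the layered-security model of
Agnarsson, Greenlaw, and Kantabutra. The defender is given a rooted tree
with $n$ edges, $n$ non-negative {\em penetration costs}, $n$
non-negative {\em prizes}, and a {\em game-over threshold} $G$. The task
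is to place the costs on the edges and the prizes on the non-root
vertices so that the cheapest rooted subtree of prize at least $G$ is as
expensive as possible. We prove three groups of results. First, the
exact decision problem is $\Sigma_2^p$-complete, and every approximation
ratio below $2$ is NP-hard to achieve. Second, every ratio $K>2$ can be
achieved on all trees in time $n^{O(1+\log n/\log(K/2))}$, up to a factor
polynomial in the input length. If the threshold is also relaxed by the
factor $K$, then every $K>1$ can be achieved, with $\log K$ in place of
$\log(K/2)$. This is a bicriteria quasi-polynomial time approximation
scheme. Third, under the Exponential Time Hypothesis (ETH) the exponent
$\log n/\log K$ is necessary up to an absolute constant, even for the
relaxed problem with unit prizes on trees of depth three. This holds for
all constants $K>1$ and for non-decreasing, efficiently computable ratios
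up to a small power of $n$. So the problem has a $(2+\epsilon)$-approximation
in quasi-polynomial time and an $n^{\epsilon}$-approximation in polynomial
time, but under ETH it has no $n^{o(1)}$-approximation in polynomial time.
\end{abstract}

{\bf Keywords:} cyber security, layered security, weighted rooted trees,
bilevel optimization, approximation threshold, quasi-polynomial time,
Exponential Time Hypothesis.

\section{Introduction}
\label{sec:introduction}

An organization that protects its data in layers has a limited stock of
defenses, some stronger than others, and a collection of assets, some
more valuable than others. It has to decide where each defense goes and
where each asset is kept. A theory of layered security should say how
these decisions can be made well, and how much computation that takes.

Agnarsson, Greenlaw, and Kantabutra~\cite{AGK1} modeled a layered system
as a rooted tree with penetration costs on the edges and prizes on the
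vertices. An attacker pays for a subtree containing the root and wins if
its prize reaches a game-over threshold. They showed that the attacker's
problem is NP-complete, but that it has a pseudo-polynomial time algorithm
and an approximation scheme. It is a form of the tree knapsack problem of
Johnson and Niemi~\cite{JN}. The first two open questions
in~\cite{AGK1} turn to the defender, and ask how targets and penetration
costs should be distributed to obtain the best security.

The same authors formalized the defender's task in~\cite{AGK2}: the tree
is fixed, and given multisets of costs and prizes are to be assigned to
it. They proved that it never hurts to let the costs decrease and the
prizes increase along each path from the root. They solved paths and
stars by sorting, and showed that in general no assignment is best
against all budgets at once. For unit costs, and for unit prizes, they
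classified the few types of trees on which such an assignment always
exists. This leaves the problem of finding a good assignment on an
arbitrary tree for a given budget or threshold. We know of no earlier
approximation guarantee for it.

Two other lines of work are close. Perl and Zaks~\cite{PZ} studied the
assignment of given weights to the edges of a tree, and proved
NP-completeness for objectives such as the diameter. Their problems have
no prizes. In {\em knapsack interdiction} a defender deletes items before
an attacker solves a knapsack problem. Caprara, Carvalho, Lodi, and
Woeginger~\cite{CCLW} proved that problem $\Sigma_2^p$-complete, and Chen,
Wu, and Zhang~\cite{CWZ} gave a polynomial time approximation scheme for
it. As we will see, a defender who must rearrange a given stock is in a
very different position.

In this paper we determine how well the defender's problem can be
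approximated on arbitrary trees. Under ETH, the threshold for
quasi-polynomial time is the ratio $2$, and the time needed for a ratio
$K$ between $3$ and a small power of $n$ is $n^{\Theta(\log n/\log K)}$.
Our main algorithm meets the game-over threshold exactly. This is the
main difficulty, since the algorithm has to round the prizes, and an
error of one unit can turn a harmless cheap attack into a winning one. We
show that an optimal system has a {\em core}, a set of vertices on which
the defender could afford to lose everything. A cheap attack always misses
at least as much prize inside the core as it gains outside, and the prize
that it misses pays for the rounding errors.

The article is organized as follows. Section~\ref{sec:model} states the
problems. In Section~\ref{sec:complexity} we prove $\Sigma_2^p$-completeness
and the hardness of ratios below $2$. In Section~\ref{sec:lists} we set up
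a dynamic program, which we combine with the core in
Section~\ref{sec:approx} to obtain the algorithms.
Section~\ref{sec:lower} proves the lower bound on the running time, and
Section~\ref{sec:summary} lists open problems. The results are collected
in Table~\ref{tab:summary}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
{\bf Problem} & {\bf Result} & {\bf Theorem}\\
\hline
exact decision & $\Sigma_2^p$-complete & \ref{thm:sigma}\\
ratio $K<2$ & NP-hard & \ref{thm:two}\\
ratio $K>2$ & time $n^{O(1+\log n/\log(K/2))}$ & \ref{thm:alg}\\
relaxed ratio $K>1$ & time $n^{O(1+\log n/\log K)}$ & \ref{thm:alg}\\
relaxed ratio $1<K\leq n^{\delta}$ &
 not in time $O(n^{\delta\log n/\log K})$ & \ref{thm:eth}\\
\hline
\end{tabular}
\end{center}
\caption{Results for the defender's problem. The upper bounds omit a
factor polynomial in the input length. The last row assumes ETH; there
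$\delta>0$ is an absolute constant, and $K$ is a constant or a
non-decreasing function of $n$ computable in time $O(n)$.}
\label{tab:summary}
\end{table}

\section{Model for Cyber Defense}
\label{sec:model}

\subsection{Basic Setup}

Throughout, $T$ is a tree with root $r$, and $V$ is the set of its $n$
non-root vertices. The edge from $u\in V$ to its parent is $e(u)$. We
regard the penetration cost of $e(u)$ as sitting on $u$, and call it the
{\em lock} on $u$. For a function $f$ on $V$ and $X\subseteq V$ we write
$f(X)=\sum_{u\in X}f(u)$. Logarithms are to base $2$. The following
combines the definitions of~\cite{AGK1} and~\cite{AGK2}.

\begin{definition}
A {\em defense model} is a tuple $M=(T,C,P,G)$. Here $C$ and $P$ are
multisets of $n$ non-negative integers, the {\em locks} and the {\em
prizes}, and the {\em game-over threshold} $G$ is a positive integer not
exceeding the total prize.
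\begin{itemize}
\item A {\em security system} is a pair of bijections $c:V\to C$ and
$p:V\to P$.
\item An {\em attack} is a set $\tau\subseteq V$, possibly empty, such
that $\tau\cup\{r\}$ induces a subtree. Its {\em cost} is $c(\tau)$ and
its {\em prize} is $p(\tau)$.
\item The {\em strength} of a system at a real threshold $G'$ is
\[
\str_{G'}(c,p)=\min\{c(\tau): \tau \mbox{ is an attack and }
p(\tau)\geq G'\},
\]
where $\min\emptyset=\infty$. The maximum of $\str_{G'}(c,p)$ over all
systems is $\opt_{G'}(M)$.
\end{itemize}
\end{definition}

Numbers are written in binary. Non-negative rational data reduce to
integer data by clearing denominators.

\subsection{Cyber-Defense Problems}

An attacker with budget $B$ has a game-over attack strategy in the sense
of~\cite{AGK1} exactly when $\str_G(c,p)\leq B$. The defender therefore
faces the following two problems.

\begin{problem}
{\sc Given:} A defense model $M=(T,C,P,G)$.
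\begin{itemize}
\item {\sc Game-Over Defense Strategy, Decision Problem (GODS-DP):}\\
Given also a budget $B$, is $\opt_G(M)>B$?
\item {\sc Game-Over Defense Strategy, Optimization Problem (GODS-OP):}\\
Find a security system with $\str_G(c,p)=\opt_G(M)$.
\end{itemize}
\end{problem}

\begin{definition}
Let $K\geq1$. A system $(c,p)$ is a {\em $K$-approximation} if
$\str_G(c,p)\geq\opt_G(M)/K$. It is a {\em relaxed $K$-approximation} if
$\str_{KG}(c,p)\geq\opt_G(M)/K$.
\end{definition}

Strength is non-decreasing in the threshold, so every $K$-approximation
is also a relaxed $K$-approximation.

\subsection{Scope of the Model}

As in~\cite{AGK1,AGK2}, the attacker knows the whole system, prizes are
additive, and the defense is static. Each lock and each prize is used
exactly once and cannot be divided. All of our bounds are worst-case
bounds.

\section{Complexity of Cyber-Defense Problems}
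\label{sec:complexity}

In this section we prove two hardness results. In both, $T$ consists of
paths hanging from the root, which we call its {\em branches}.

\subsection{The Exact Problem}

The {\sc GODS-DP} asks whether some system defeats all attacks, so it lies
in $\Sigma_2^p$. For hardness we start, as do Caprara et
al.~\cite{CCLW}, from {\sc Subset-Sum-Interval}, which is
$\Sigma_2^p$-complete by Eggermont and Woeginger~\cite{EW}. Its input
consists of positive integers $a_1,\ldots,a_k$, $A$, and $\ell\leq k$. The
question is whether some integer $S$ with $A\leq S<A+2^\ell$ is not a
subset sum of $a_1,\ldots,a_k$.

Let $z_i=2^{i-1}$ for $1\leq i\leq\ell$, let $z=\sum_i z_i=2^\ell-1$, and
put
\[
E=A+2z+\sum_j a_j,\qquad U=(2\ell+2)E,\qquad Y=2\ell E+A+2z.
\]
Further put $\nu=2\ell+k$, $F=27\nu^2$, and $b_j=10jU$ for $j\geq0$. The
tree has $\nu$ branches with two vertices, called {\em paths}, and
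$F+4\nu$ branches with one vertex. The locks and prizes are as follows.
\begin{itemize}
\item For $1\leq i\leq\ell$, {\em group} $i$ has the locks $2b_i+2E+z_i$
and $2b_i+2E+2z_i$, two prizes $b_i+E$, and two prizes $b_i+E+z_i$.
\item For $1\leq j\leq k$, group $\ell+j$ has the lock $2b_{\ell+j}+a_j$
and the prizes $b_{\ell+j}$ and $b_{\ell+j}+a_j$.
\item There are $\nu$ zero locks, $F+4\nu$ locks of value $U$, and
$F+4\nu$ prizes of value $U$.
\end{itemize}
Finally $B=G=FU+Y$. Call a one-vertex branch {\em regular} if its lock
and its prize both equal $U$. Call a system {\em standard} if each path
has a lock of some group on its upper vertex, a zero lock on its lower
vertex, and two prizes of that same group. In a standard system all
one-vertex branches are regular.

\begin{lemma}
\label{lmm:standard}
Every system with $\str_G(c,p)>B$ is standard.
\end{lemma}
\begin{proof}
Only $2\nu$ locks and $2\nu$ prizes differ from $U$, so there are at
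least $F$ regular branches. At most $6\nu$ vertices lie outside the
regular branches. Each of the $\nu$ group locks is at most $(20\nu+1)U$,
so the total cost of these vertices is at most
$\nu(20\nu+1)U+6\nu U\leq FU$.

Define the {\em surplus} of an attack $\tau$ as $p(\tau)-c(\tau)$. If
$\tau$ uses no regular branch, then its surplus is less than $U$.
Otherwise we could add $\lfloor(B-c(\tau))/U\rfloor\leq F$ regular
branches and obtain an attack with cost in $(B-U,B]$ and prize above
$B=G$.

All prizes are at least $U$, so it follows that each child of $r$ has a
positive lock. This uses all positive locks, and the lower vertices of
the paths have zero locks. The branches of positive surplus together form
an attack, so their surpluses add up to less than $U$. The surpluses of
all branches add up to $-z>-U$. Hence every branch has surplus greater
than $-2U$.

We finish by downward induction on the group $j$. Suppose that each lock
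of a higher group is on a path with two prizes of its own group. This
uses up the prizes of the higher groups. Consider a branch with a lock of
group $j$. If it does not hold two prizes of group $j$, then its prize is
at most $(b_j+U)+(b_{j-1}+U)=2b_j-8U$. Its surplus is then at most $-8U$,
a contradiction.
\end{proof}

Consider the two paths of a group $i\leq\ell$ in a standard system. After
subtracting $2b_i+2E$ from each entry, their (cost, prize) pairs are
\[
\mbox{(a) }(z_i,z_i),\,(2z_i,z_i),\qquad
\mbox{(b) }(z_i,0),\,(2z_i,2z_i),\qquad\mbox{or (c) }(z_i,2z_i),\,(2z_i,0).
\]
Let $t_i=2z_i$ in case (b) and $t_i=z_i$ otherwise. In every case one of
the two pairs has cost at most $t_i$ and prize at least $t_i$. Let
\[
S=A+\sum_{i=1}^{\ell}(2z_i-t_i),\qquad\mbox{so that } A\leq S<A+2^\ell.
\]
Suppose that $S=\sum_{j\in I}a_j$. Take the $\ell$ paths just described,
and the paths of the groups $\ell+j$ for $j\in I$. Since
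$2\ell E+\sum_it_i+S=Y$, this attack has cost at most $hU+Y$ and prize at
least $hU+Y$, for some integer $h$ with $0\leq h\leq20\nu^2$. Adding $F-h$
regular branches shows that the strength is at most $B$. By
Lemma~\ref{lmm:standard}, if $\opt_G(M)>B$ then some $S$ in the interval
is not a subset sum.

Conversely, let $S$ in the interval not be a subset sum. The binary
digits of $S-A$ give a standard system with this value of $S$ that uses
only (a) and (b). In each branch an attack now gains at most what it
pays. Equality requires taking all or nothing of the branch, and in a
group $i\leq\ell$ it allows only the path with pair $(t_i,t_i)$ to be
taken. An attack with $c(\tau)\leq B\leq p(\tau)$ has equality in all
branches and costs exactly $B$. Say it takes paths from the groups
$i\in I'\subseteq\{1,\ldots,\ell\}$ and from the groups $\ell+j$ with
$j\in I$. Then
\[
2|I'|E+\Big(\sum_{i\in I'}t_i+\sum_{j\in I}a_j\Big)
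\equiv 2\ell E+(A+2z) \pmod U .
\]
Both terms in parentheses lie in $[0,E)$, so both sides lie in $[0,U)$
and are equal. This forces $|I'|=\ell$ and then $\sum_{j\in I}a_j=S$, a
contradiction. We have proved the following.

\begin{theorem}
\label{thm:sigma}
The {\sc GODS-DP} is $\Sigma_2^p$-complete, even on trees of depth two.
\end{theorem}

{\sc Remark:} Trees of depth one are stars, on which sorting gives an
optimal system~\cite[Theorem 4.6]{AGK2}.

\subsection{Ratios below Two}

An instance of {\sc 3-Partition} consists of $3m$ integers, where
$m\geq2$, that lie strictly between $A/4$ and $A/2$ and have sum $mA$. It
is strongly NP-complete to decide whether they split into $m$ triples of
sum $A$~\cite{GJ}. Use these integers as the prizes. Let $T$ have $m$
branches with three vertices each, let there be $m$ unit locks and $2m$
zero locks, and let $G=A+1$.

If the triples exist, put one on each branch, with a unit lock on the top
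vertex. An attack of prize at least $G$ must enter two branches, so
$\opt_G(M)\geq2$.

If they do not exist, consider any system. If every branch has exactly
one unit lock, then some branch has prize more than $A$ and cost $1$.
Otherwise some branch has cost $0$. Together with the top vertex of
another branch it yields four prizes, of total more than $A$, at cost at
most $1$. So $\opt_G(M)\leq1$.

Strength can be computed in polynomial time when the locks are
polynomially bounded integers~\cite[Section 5.1]{AGK1}. Hence a
$K$-approximation with $K<2$ tells the two cases apart, which gives the
following.

\begin{theorem}
\label{thm:two}
For every $K<2$ it is NP-hard to find a $K$-approximation for the {\sc
GODS-OP}, even if $T$ has depth three, all locks are $0$ or $1$, and the
prizes are polynomially bounded.
\end{theorem}

\section{Short Lists of Candidate Defenses}
\label{sec:lists}

In this section we show that all ways of labeling $T$ with a few kinds of
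locks and prizes are represented, approximately, by a short list. The
ingredients are familiar. Rounding items into classes and counting them
is standard in scheduling~\cite{HS}. Approximate Pareto sets are studied
in~\cite{PY}, and Lampis~\cite{Lampis} rounds the entries of a dynamic
program along a decomposition of small depth. In our setting a whole
Pareto set of the attacker is part of one state of the defender, and we
must handle scores of both signs.

For $\rho>1$ and real $x\geq0$, let $\dn_\rho(x)$ be the largest element
of $\{0\}\cup\{\lceil\rho^i\rceil:i\geq0\}$ that is at most $x$. Let
$\up_\rho(x)$ be the smallest element of
$\{0\}\cup\{\lfloor\rho^i\rfloor:i\geq0\}$ that is at least $x$. By
considering the powers of $\rho$ next to $\lfloor x\rfloor$ and
$\lceil x\rceil$ we get
\begin{equation}
\label{eqn:round}
\lfloor x\rfloor/\rho\leq\dn_\rho(x)\leq x\leq\up_\rho(x)\leq\rho\lceil x\rceil .
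\end{equation}
Both maps are non-decreasing and integer-valued, and for $W\geq1$ they
take $O(1+\log W/\log\rho)$ values on $[0,W]$.

For $\rho\geq1$ let $\phi_\rho(x)=\max(\rho x,x/\rho)$. This map
multiplies positive numbers by $\rho$ and divides negative ones by
$\rho$. It is subadditive, it is non-decreasing in both $x$ and $\rho$,
and $\phi_\rho\circ\phi_{\rho'}=\phi_{\rho\rho'}$. Maps and inequalities
are applied to vectors coordinatewise.

Let $\Sigma$ and $\Pi$ be finite alphabets. A {\em labeling} is a map
$\lambda:V\to\Sigma\times\Pi$. Its {\em census} records how often each
letter of $\Sigma$ occurs and how often each letter of $\Pi$ occurs. A
{\em score} is a map $w:(\Sigma\times\Pi)\times\{0,1\}\to\mathbb Z^2$. We
write $[u\in\tau]$ for the indicator of $u\in\tau$.

\begin{lemma}
\label{lmm:list}
Let $R$ be a multiple of $1/n$ with $1<R\leq n$. Suppose that
$|\Sigma|+|\Pi|=O(\log n/\log R)$ and that the entries of $w$ have
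absolute value $n^{O(1)}$. In time $n^{O(\log n/\log R)}$ one can compute
a list of labelings with the following property. For each labeling
$\lambda$ the list contains a labeling $\lambda'$ with the same census,
such that for each attack $\tau'$ there is an attack $\tau$ with
\begin{equation}
\label{eqn:list}
\sum_{u\in V}w(\lambda'(u),[u\in\tau'])\leq
\sum_{u\in V}\phi_R\big(w(\lambda(u),[u\in\tau])\big).
\end{equation}
\end{lemma}
\begin{proof}
A {\em boundary vertex} of a subtree is one of its vertices that is
incident with an edge outside it. A {\em cluster} is a subtree with at
least one edge and at most two boundary vertices. By Alstrup, Holm, de
Lichtenberg, and Thorup~\cite[Theorem 1]{AHLT}, one can compute in
polynomial time a binary hierarchy of clusters with $H=O(\log n)$ levels.
Its top is $T$ and its leaves are the single edges. Every other cluster is
the union of its two children, which share exactly one vertex.

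Fix a rational $\rho$ of $O(\log n)$ bits with
$R^{1/(2H)}\leq\rho\leq R^{1/H}$. For an integer $x$ let
$\rnd(x)=\up_\rho(x)$ if $x\geq0$, and $\rnd(x)=-\dn_\rho(-x)$ otherwise.
This map is non-decreasing, and $x\leq\rnd(x)\leq\phi_\rho(x)$ by
(\ref{eqn:round}).

A labeling of a cluster $X$ labels the vertices $u$ with $e(u)$ in $X$. A
{\em marking} of $X$ is a map $t$ from all vertices of $X$ to $\{0,1\}$
such that, on each edge of $X$, the value of the child is at most that of
the parent. The markings of $T$, restricted to $V$, are exactly the
indicators of attacks. Define
\[
v_X(\lambda,t)=
\begin{cases}
\rnd\big(w(\lambda(u),t(u))\big) & \mbox{if $X$ is the edge $e(u)$},\\
\rnd\big(v_{X_1}(\lambda,t)+v_{X_2}(\lambda,t)\big) &
 \mbox{if $X$ has children $X_1,X_2$}.
\end{cases}
\]
Induction on the number $h$ of levels of the hierarchy at and below $X$
gives
\begin{equation}
\label{eqn:sandwich}
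\sum_{e(u)\in X}w(\lambda(u),t(u))\leq v_X(\lambda,t)\leq
\sum_{e(u)\in X}\phi_{\rho^h}\big(w(\lambda(u),t(u))\big),
\end{equation}
where $\rho^h\leq R$. In particular all these values are $n^{O(1)}$ in
absolute value. So each coordinate of $v_X$ lies in a fixed set of
$L=O(\log n/\log\rho)=O(\log^2n/\log R)$ integers.

The {\em profile} of $\lambda$ on $X$ lists, for each of the at most four
assignments of $0$ and $1$ to the boundary of $X$, the maximal vectors
among the $v_X(\lambda,t)$ for which $t$ extends that assignment. A set of
pairwise incomparable vectors in the plane is determined by its two
projections, so there are at most $(4^L)^4$ profiles. The {\em signature}
of $\lambda$ on $X$ consists of its profile and its census on $X$. The
number of signatures is at most
\[
4^{4L}(n+1)^{|\Sigma|+|\Pi|}=n^{O(\log n/\log R)}.
\]

The signature on $X$ can be computed in polynomial time from the
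signatures on $X_1$ and $X_2$. Indeed, censuses add. A marking of $X$ is a
pair of markings of $X_1$ and $X_2$ that agree at the shared vertex. That
vertex is on the boundary of both children, and a boundary vertex of $X$
is on the boundary of each child containing it. Since $\rnd$ is
non-decreasing, every maximal vector for $X$ is obtained from maximal
vectors for the children.

Working upward, we store for each cluster all signatures that occur, with
one labeling for each, by trying all pairs stored at its children. The
list consists of the labelings stored at $T$. Given $\lambda$, let
$\lambda'$ be the stored labeling with the same signature. For each
marking $t'$ of $T$ there is then a marking $t$ with
$v_T(\lambda',t')\leq v_T(\lambda,t)$, and (\ref{eqn:sandwich}) gives
(\ref{eqn:list}).
\end{proof}

\section{Cyber Defenses within a Given Ratio and an Approximation Scheme}
\label{sec:approx}

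In this section we obtain both approximation algorithms from one
procedure. Fix an optimal system $(c,p)$ and let $\Lambda=\opt_G(M)$. We
may assume that $\Lambda\geq1$, since otherwise every system is optimal.

\subsection{The Core of a Security System}

Let $q$ be a positive integer. Call an attack $\tau$ {\em cheap} if
$c(\tau)<\Lambda/q$. The empty attack is cheap.

\begin{lemma}
\label{lmm:core}
There is a set $Z\subseteq V$ such that every cheap attack $\tau$
satisfies
\[
p(\tau\setminus Z)<G-p(Z)\qquad\mbox{and}\qquad
p(Z\setminus\tau)\geq(q-1)\,p(\tau\setminus Z).
\]
\end{lemma}
\begin{proof}
Let $Z_0=\emptyset$. For $j=1,\ldots,q$ choose a cheap attack $\tau_j$
that maximizes $g_j=p(\tau_j\setminus Z_{j-1})$, and let
$Z_j=Z_{j-1}\cup\tau_j$. The sets $Z_j$ grow, so $g_1\geq\cdots\geq g_q$.
The set $Z_q$ is an attack of cost less than $\Lambda$, so $p(Z_q)<G$.

Take $Z=Z_{q-1}$. Let $\tau$ be cheap and put $x=p(\tau\setminus Z)$. Then
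$x\leq g_q=p(Z_q)-p(Z)<G-p(Z)$. The second claim is trivial for $q=1$. For
$q\geq2$ we have $p(\tau)\leq g_1$ and $p(Z)=g_1+\cdots+g_{q-1}$, and hence
\[
p(Z\setminus\tau)=p(Z)-p(\tau)+x\geq\sum_{j=2}^{q-1}g_j+x\geq(q-1)x.\qedhere
\]
\end{proof}

We call $Z$ the {\em core} and $\sigma=G-p(Z)\geq1$ its {\em slack}. For
$q=1$ we have $Z=\emptyset$ and $\sigma=G$. In general $\sigma$ can be
exponentially smaller than $G$. The plan is to write the prize of an
attack as
\begin{equation}
\label{eqn:split}
p(\tau)=p(Z)+p(\tau\setminus Z)-p(Z\setminus\tau),
\end{equation}
and to round only the last two terms, on the scale of $\sigma$. The first
term will be controlled without error by sorting.

\subsection{The Algorithm}

The parameters are an integer $q$ with $1\leq q\leq n$, a multiple $R$ of
$1/n$ with $R>1$ and $R^3\leq n$, and a threshold $G'$. We use two
settings:
\begin{itemize}
\item the {\em exact setting}, in which $q\geq2$, $R^4\leq q-\frac12$, and
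$G'=G$;
\item the {\em relaxed setting}, in which $q=1$ and $G'=R^3G$.
\end{itemize}
Let $W=8n^3$. We try all pairs $(\alpha,\beta)$ of powers of two, with
negative exponents allowed, such that $\alpha$ lies between $1/(4n^3)$ and
the sum of the locks, and $1/(8n^2)\leq\beta\leq G$. The number of pairs is
polynomial in the input length. For each pair we do the following.

\begin{enumerate}
\item {\em Form classes.} For a lock $x$ and a prize $y$ put
\[
\hat c(x)=\dn_R(\min(x/\alpha,W)),\qquad p^-(y)=\dn_R(\min(y/\beta,W)).
\]
Call $y$ {\em heavy} if $y/\beta>W$. Put $p^+(y)=2nW$ if $y$ is heavy, and
$p^+(y)=\up_R(y/\beta)$ otherwise. The {\em class} of $x$ is $\hat c(x)$,
and the class of $y$ is the pair $(p^-(y),p^+(y))$. All three maps are
non-decreasing, so there are $O(\log n/\log R)$ classes.

\item {\em Compute a list.} Let $\Sigma$ be the set of lock classes. Let
$\Pi$ contain two copies of each prize class, a {\em core} copy and an
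{\em outer} copy. For a label with classes $\hat c$ and $(p^-,p^+)$, and
for $t\in\{0,1\}$, let the score be
\[
(-t\hat c,\ t\,p^+)\ \mbox{ for an outer label},\qquad
(-t\hat c,\ -(1-t)p^-)\ \mbox{ for a core label}.
\]
Compute the list of Lemma~\ref{lmm:list}.

\item {\em Build systems.} Keep each listed labeling $\lambda'$ that uses
every lock class as often as it occurs in $C$ and every prize class, with
its two copies counted together, as often as it occurs in $P$. Turn
$\lambda'$ into a system $(c',p')$ by giving each vertex a lock and a prize
of the indicated classes. Within each prize class, give the {\em smallest}
prizes to the vertices with core labels.

\item {\em Rate the systems.} The {\em rating} of $(c',p')$ is
$\alpha\cdot\str_{G'}(\hat c\circ c',p')$. The costs $\hat c$ are integers
between $0$ and $W$, so the rating can be computed in polynomial
time~\cite[Section 5.1]{AGK1}.
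\end{enumerate}

The output is a system of highest rating over all pairs $(\alpha,\beta)$.
Since $\alpha\hat c(x)\leq x$, the rating of a system is at most
$\str_{G'}(c',p')$. It remains to show that some rating is high.

\begin{lemma}
\label{lmm:rating}
In both settings the algorithm builds a system of rating at least
$\Lambda/(qR^3)$.
\end{lemma}
\begin{proof}
Let $b=\Lambda/q$, and let $Z$ be the core and $\sigma$ its slack. Consider
the pair $(\alpha,\beta)$ for which
\[
2n^2\leq b/\alpha<4n^2\qquad\mbox{and}\qquad 4n^2\leq s<8n^2,
\quad\mbox{where } s=\sigma/\beta.
\]
Label each vertex with the classes of its lock and prize in $(c,p)$, using
core labels exactly on $Z$. Let $\lambda'$ be the labeling that
Lemma~\ref{lmm:list} provides for this labeling. It has the same census,
so step 3 turns it into a system $(c',p')$. Let $Z'$ be its set of
vertices with core labels. In each prize class $Z'$ holds as many prizes
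as $Z$ does, and it holds the smallest ones. Therefore
\begin{equation}
\label{eqn:core-prize}
p'(Z')\leq p(Z).
\end{equation}
We write $\hat c(X)$ and $p^{\pm}(X)$ for the sums of the rounded values
over $X$ in $(c,p)$, and $\hat c_*(X)$ and $p_*^{\pm}(X)$ for those in
$(c',p')$.

Let $\tau'$ be an attack with $\alpha\hat c_*(\tau')<b/R^3$. We must show
that $p'(\tau')<G'$. The two coordinates of (\ref{eqn:list}) give an attack
$\tau$ with $\hat c(\tau)\leq R\,\hat c_*(\tau')<b/(\alpha R^2)$ and
\begin{equation}
\label{eqn:delta}
\Delta:=p_*^+(\tau'\setminus Z')-p_*^-(Z'\setminus\tau')
\leq R\,p^+(\tau\setminus Z)-\frac{p^-(Z\setminus\tau)}{R}.
\end{equation}

We first check that $\tau$ is cheap. If $c(\tau)\geq b$, then
(\ref{eqn:round}) would give
\[
\hat c(\tau)\geq\frac{\min(c(\tau)/\alpha,W)-n}{R}\geq\frac{b/\alpha-n}{R}
\geq\frac{b}{\alpha R^2},
\]
a contradiction. The last step uses
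$(b/\alpha)(1-1/R)\geq2n^2/(n+1)\geq n$.

So Lemma~\ref{lmm:core} applies to $\tau$. With
$x=p(\tau\setminus Z)/\beta$ it gives $x<s$ and
$p(Z\setminus\tau)/\beta\geq(q-1)x$. In particular $\tau\setminus Z$ holds
no heavy prize, and $(q-1)x\leq W$. By (\ref{eqn:round}),
\[
p^+(\tau\setminus Z)\leq R(x+n)\qquad\mbox{and}\qquad
p^-(Z\setminus\tau)\geq\frac{(q-1)x-n}{R}.
\]
In the exact setting, (\ref{eqn:delta}) now yields
\[
\Delta\leq\frac{R^4-(q-1)}{R^2}\,x+(R^2+R^{-2})n\leq\frac x2+2n^2<s .
\]
In the relaxed setting we have $Z=\emptyset$ and $n\leq s/n\leq(R-1)s$, so
\[
\Delta\leq R^2(x+n)<R^3s.
\]

In both settings $\Delta<R^3s\leq W$. A heavy prize in
$\tau'\setminus Z'$ would give $\Delta\geq2nW-nW\geq W$, so there is none.
Hence $p'(\tau'\setminus Z')\leq\beta p_*^+(\tau'\setminus Z')$. We also
have $p'(Z'\setminus\tau')\geq\beta p_*^-(Z'\setminus\tau')$. Splitting
$p'(\tau')$ as in (\ref{eqn:split}) and using (\ref{eqn:core-prize}), we get
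\[
p'(\tau')\leq p(Z)+\beta\Delta .
\]
This is less than $p(Z)+\sigma=G$ in the exact setting, and less than
$R^3\sigma=R^3G$ in the relaxed setting.
\end{proof}

\subsection{Choice of Parameters}

Let $K$ be the desired ratio. We may assume that $n\geq3$, and that
$K\leq n$ after lowering $K$ if necessary. For a relaxed
$K$-approximation take $q=1$ and $R_0=K^{1/3}$. For a $K$-approximation
with $K>2$ take
\[
q=\max(2,\lfloor\sqrt K\rfloor),\qquad
R_0=\min\big((K/q)^{1/3},\,(q-\tfrac12)^{1/4}\big).
\]
In the second case $\log R_0=\Omega(\log(K/2))$. For $K<9$ this holds
because $q=2$. For $K\geq9$ it holds because $K/q\geq\sqrt K$ and
$q-\frac12\geq\sqrt K/2\geq K^{1/6}$. In both cases $qR_0^3\leq K$.

If $R_0<1+1/n$, we examine all systems and all attacks. There are
$n^{O(n)}$ of these, which is within $n^{O(\log n/\log R_0)}$. Otherwise
let $R$ be the largest multiple of $1/n$ that is at most $R_0$. Then
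$R^2\geq R+1/n>R_0$, so $\log R>\frac12\log R_0$. Lemmas~\ref{lmm:list}
and~\ref{lmm:rating} now give our main algorithmic result.

\begin{theorem}
\label{thm:alg}
Let $M$ be a defense model with $n$ non-root vertices, and let $K$ be
rational. Up to a factor polynomial in the length of the input $(M,K)$,
\begin{itemize}
\item[(i)] if $K>2$, a $K$-approximation for the {\sc GODS-OP} can be found
in time $n^{O(1+\log n/\log(K/2))}$;
\item[(ii)] if $K>1$, a relaxed $K$-approximation can be found in time
$n^{O(1+\log n/\log K)}$.
\end{itemize}
The algorithms are deterministic and the implied constants are absolute.
\end{theorem}

\begin{corollary}
\label{cor:alg}
Let $0<\epsilon\leq1$. Up to a factor polynomial in the input length, a
$(2+\epsilon)$-approximation and a relaxed $(1+\epsilon)$-approximation can
be found in time $n^{O(\epsilon^{-1}\log n)}$, and an
$n^\epsilon$-approximation, for fixed $\epsilon$, in time
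$n^{O(1/\epsilon)}$.
\end{corollary}

{\sc Remarks:} (i) By Theorem~\ref{thm:two}, the constant $2$ cannot be
lowered unless every problem in NP can be solved in quasi-polynomial time.
(ii) Lemma~\ref{lmm:core} uses only that attacks are closed under union.
The tree structure is needed in Lemma~\ref{lmm:list} and in computing the
ratings.

\section{Cyber Defenses with Constant Prizes and a Matching Lower Bound}
\label{sec:lower}

In this section we show that the exponent $\log n/\log K$ is necessary.
We use the Exponential Time Hypothesis of Impagliazzo and
Paturi~\cite{IP} in the form given by the Sparsification
Lemma~\cite{IPZ}: for some $\eta>0$, no algorithm decides {\sc 3-Sat} in
time $O(2^{\eta N})$, where $N$ is the number of variables plus the number
of clauses.

A gap of the same kind between polynomial and quasi-polynomial time is
known for {\sc Densest $k$-Subgraph} on graphs that contain a $k$-clique;
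see Feige and Seltser~\cite{FS} and Manurangsi~\cite{Man}. Our reduction
is of a different nature. It starts from an exact counting problem, and
it magnifies a shortage in any one kind of lock into a cheap game-over
attack.

\subsection{From Formulas to Vectors}

The first step is a standard packing of digits, as used for lower bounds
on knapsack problems; see for example~\cite{JLL}.

\begin{lemma}
\label{lmm:vectors}
Consider a {\sc 3-Sat} formula with $N$ variables and clauses in total,
and an integer $D\geq1$. Let $d=2D+1$ and $\mu=8^{\lceil4N/D\rceil}$. In
time polynomial in $N$ and $D$ one can construct vectors
$x_1,\ldots,x_m\in\{0,\ldots,\mu\}^d$, where $N\leq m\leq7N$, and
$y\in\{0,\ldots,N\mu\}^d$, all with first coordinate $0$, such that
\begin{itemize}
\item[(i)] if the formula is satisfiable, then $\sum_{j\in J}x_j=y$ for
some $J$ with $|J|=N$;
\item[(ii)] if it is not, then no $J$ with $|J|=N$ has
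$\sum_{j\in J}x_j\leq y$.
\end{itemize}
\end{lemma}
\begin{proof}
Form a ground set of at most $4N$ elements from the variables, the
clauses, and the occurrences of literals. For each variable and truth
value, take the set consisting of the variable and the occurrences that
this value makes false. For each clause and each non-empty set of its
occurrences, take the set consisting of the clause and these occurrences.
This gives $m$ sets, where $N\leq m\leq7N$. An exact cover uses one set for
each variable and one for each clause, and the set of a clause contains
exactly its true occurrences. So an exact cover has $N$ members, and one
exists if and only if the formula is satisfiable.

Split the ground set into $D$ blocks, possibly empty, of at most
$\lceil4N/D\rceil$ elements each. Let $x_{j,2i}$ be the number whose
base-$8$ digits form the indicator of set $j$ on block $i$. Let $y_{2i}$ be
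the number obtained in the same way from the whole ground set. Every
element lies in at most seven sets, so there are no carries, and $J$ is an
exact cover if and only if $\sum_{j\in J}x_{j,2i}=y_{2i}$ for all $i$.
Finally put $x_{j,2i+1}=\mu-x_{j,2i}$ and $y_{2i+1}=N\mu-y_{2i}$. When
$|J|=N$, the inequalities in coordinates $2i$ and $2i+1$ hold together if
and only if $\sum_{j\in J}x_{j,2i}=y_{2i}$, and then both are equalities.
\end{proof}

\subsection{From Vectors to Trees}

Fix a rational $K>1$. Let $s_0=0$, $s_1=1$, and
$s_{t+1}=\lceil K^3s_t\rceil$ for $t\geq1$. Put
\[
\Lambda=\left\lfloor\frac{3ms_dK^2}{K-1}\right\rfloor+1,\qquad
G=\Lambda+m,\qquad Q=2(\lceil KG\rceil+m).
\]
For $1\leq t\leq d$ let
\[
X_{j,t}=(d+1-t)\mu+x_{j,t},\qquad Y_t=N(d+1-t)\mu+y_t,
\]
and let $X_{j,d+1}=Y_{d+1}=0$. Both $X_{j,t}$ and $Y_t$ are non-increasing
in $t$.

The root of $T$ has $m$ children, called {\em gates}. Below gate $j$ we
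attach, by their centers, $Q(X_{j,t}-X_{j,t+1})$ stars with $s_t$ vertices
each, for $t=1,\ldots,d$. All prizes equal $1$. There are $m-N$ {\em
master} locks of cost $\Lambda$. For each $t$ there are $Q(Y_t-Y_{t+1})$
{\em ordinary} locks of cost $s_t$. All remaining locks are zero.

Thus gate $j$ has $QX_{j,t}$ stars of size at least $s_t$, and there are
$QY_t$ ordinary locks of cost at least $s_t$. Since the first coordinates
are zero, each gate has $Qd\mu$ stars, and there are $NQd\mu$ ordinary
locks in all. In particular there are at most $n$ positive locks. Also
$n\geq Q\geq G$, so all locks are at most $n$. By induction
$s_d\leq dK^{3d}$, and from $n\leq m+mQd\mu s_d$ we get
\begin{equation}
\label{eqn:size}
\log n=O\Big(d\log K+\log\mu+\log\frac{mdK}{K-1}\Big).
\end{equation}

\begin{lemma}
\label{lmm:gap}
If the formula is satisfiable, then $\opt_G(M)\geq\Lambda$. If it is not,
then $\opt_{KG}(M)<\Lambda/K$.
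\end{lemma}
\begin{proof}
Suppose that $\sum_{j\in J}x_j=y$ and $|J|=N$. Put the master locks on the
gates outside $J$. For each $t$ the gates in $J$ have exactly as many stars
of size $s_t$ as there are ordinary locks of cost $s_t$. Put these locks on
the centers of those stars. An attack of cost less than $\Lambda$ opens only
gates in $J$, and in each star it gains at most what it pays. Its prize is
less than $\Lambda+N\leq G$.

Now let the formula be unsatisfiable, and consider any system. Choose a set
$J$ of $N$ gates that carry no master lock. By Lemma~\ref{lmm:vectors} there
is a $t$ with $\sum_{j\in J}X_{j,t}\geq Y_t+1$. From here on we consider only
the stars below the gates in $J$. Call such a star {\em weak} if the sum of
its locks is at most its size divided by $K^3$. Let $\omega$ be the number
of weak stars.

At most $m$ stars contain a master lock. A star with no ordinary lock is
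weak or contains a master lock, so there are at most $\omega+m$ such stars.
The number of stars under consideration equals the total number of ordinary
locks. Hence at most $\omega+m$ stars contain two or more ordinary locks.

A star of size at least $s_t$ that is not weak contains a master lock, or
two ordinary locks, or an ordinary lock of cost at least $s_t$. Otherwise
its locks would add up to at most $s_{t-1}\leq s_t/K^3$. Counting the stars
of size at least $s_t$, we get
\[
Q(Y_t+1)\leq\omega+m+(\omega+m)+QY_t,
\]
and so $\omega\geq Q/2-m\geq KG$.

The attacker opens the gates in $J$, at cost at most $ms_d$, and takes whole
weak stars until their total size first reaches $KG$. That total is less
than $KG+s_d$. The cost of this attack is at most
\[
ms_d+\frac{K(\Lambda+m)+s_d}{K^3}\leq\frac{\Lambda}{K^2}+3ms_d<\frac\Lambda K,
\]
by the choice of $\Lambda$.
\end{proof}

The locks are at most $n$, so strength can be computed in polynomial time
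on these models. By Lemma~\ref{lmm:gap}, the formula is satisfiable if and
only if a given relaxed $K$-approximation has
$\str_{KG}(c,p)\geq\Lambda/K$. It remains to balance the first two terms of
(\ref{eqn:size}).

\begin{theorem}
\label{thm:eth}
Assume ETH. There is a constant $\delta>0$ with the following property. Let
$K(n)>1$ be rational, non-decreasing in $n$, computable in time $O(n)$, and
at most $n^\delta$ for all large $n$. Then no algorithm finds a relaxed
$K(n)$-approximation for the {\sc GODS-OP} in time
$O(n^{\delta\log n/\log K(n)})$. This holds even if $T$ has depth at most
three, all prizes equal $1$, and all locks are at most $n$.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. Its running time is
$O(2^{\delta f(n)})$, where $f(n)=\log^2n/\log K(n)$. We have
$f(n)\geq(\log n)/\delta$ for large $n$, and $f(n+1)\leq4f(n)$ for
$n\geq2$. Let $a$ be a large absolute constant, chosen below before
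$\delta$.

Given a formula of large size $N$, let $n_0\geq2$ be the least integer with
$f(n_0)\geq a^2N$. Then $n_0$ is large, and $f(n)\leq4a^2N$ for
$2\leq n\leq n_0$. (Evaluating $f$ to within a constant factor changes only
the constants below.) Put $K=K(n_0)$ and $\kappa=\log K$. For $\delta$ small
in terms of $a$ we have
\[
a\sqrt{N\kappa}\leq\log n_0\leq\delta f(n_0)\leq4a^2\delta N
\qquad\mbox{and}\qquad \kappa\leq\delta\log n_0\leq N .
\]

Build the model above with this $K$ and with
$D=\lceil\sqrt{N/\kappa}\,\rceil\leq2\sqrt{N/\kappa}$. Then
$d\log K=O(\sqrt{N\kappa})$ and $\log\mu=O(1+\sqrt{N\kappa})$. Since
$K\geq K(2)>1$, the last term of (\ref{eqn:size}) grows only
logarithmically in $N$, and it is at most $\sqrt{N\kappa}$ once $N$ is
large. So for a suitable absolute constant $a$ and all large $N$, the size
$n$ of the model satisfies $\log n\leq a\sqrt{N\kappa}\leq\log n_0$.

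It follows that $K(n)\leq K$. The algorithm therefore returns a relaxed
$K$-approximation, from which we decide satisfiability. The total time is
\[
n_0^{O(1)}+O(2^{\delta f(n)})=2^{O(a^2\delta N)},
\]
with an absolute constant in the exponent. For small enough $\delta$ this
contradicts ETH.
\end{proof}

Taking $K(n)=\lfloor n^\gamma\rfloor+1$ for a small rational $\gamma>0$
shows that ratio $n^\gamma$ needs time $n^{\Omega(1/\gamma)}$. Letting
$\gamma$ tend to zero gives the following.

\begin{corollary}
\label{cor:nopoly}
Under ETH, no polynomial time algorithm finds an $n^{o(1)}$-approximation
for the {\sc GODS-OP}, even a relaxed one, and even for unit prizes on
trees of depth at most three.
\end{corollary}

{\sc Remarks:} (i) The constant $\delta$ does not depend on $K$. So, for
the ratios covered by Theorem~\ref{thm:eth}, the exponent in
Theorem~\ref{thm:alg}(ii) is optimal up to an absolute constant. This
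includes its dependence on $\epsilon$ when $K=1+\epsilon$. The same holds
for Theorem~\ref{thm:alg}(i) when $K\geq3$. (ii) For the ratio
$2+\epsilon$ the factor $\log n$ in the exponent is necessary, but we have
not shown that the factor $1/\epsilon$ is.

\section{Summary and Conclusions}
\label{sec:summary}

We have studied how well a given stock of locks and prizes can be arranged
on a given tree. The exact problem is complete for the second level of the
polynomial hierarchy. Ratios below $2$ are NP-hard, and all fixed ratios
above $2$ can be achieved in quasi-polynomial time. Under ETH, polynomial
time gives the ratio $n^\epsilon$ for each fixed $\epsilon>0$, and it does
not give $n^{o(1)}$.

These results bear on the design questions of~\cite{AGK1}. Placing strong
locks near the root and valuable prizes far from it is correct along each
path~\cite{AGK2}. But by Corollary~\ref{cor:nopoly}, under ETH no
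polynomial time refinement of this rule, and no other polynomial time rule,
is always close to optimal. The hard decision is how to share the locks
among different branches. We end with some open questions.

\begin{enumerate}
\item Can the ratio $2$ itself be achieved in quasi-polynomial time?
\item The proof of Lemma~\ref{lmm:gap} relies on the defender having no
locks to spare. Does a polynomial time algorithm achieve a constant ratio if
it may use each lock twice?
\item What ratio is possible in polynomial time when the locks are already
installed and only the prizes may be moved?
\item The trees of Section~\ref{sec:lower} have large degrees. Does
Theorem~\ref{thm:eth} hold for binary trees?
\item Lemma~\ref{lmm:core} holds for connected attacks in any graph. Does
Theorem~\ref{thm:alg} have an analogue for planar graphs?
\end{enumerate}

\end{document}
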